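\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\cI{\mathcal{I}}
\def\cZ{\mathcal{Z}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\SO{\mathrm{SO}}
\def\so{\mathfrak{so}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Equivariance to Fourier Raster Rotations and Cyclic Shifts Forces Trivial Image Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Raster Rotations and Trivial Priors}
\institute{}
\maketitle

\begin{abstract}
Equivariant Regularization by Denoising (ERED) is consistent at small noise when the prior is equivariant to the transformations that it samples. We show that this guarantee has almost no content for subpixel rotations computed by three Fourier shears. On a periodic $N\times N$ grid with $N\ge5$ odd, the cyclic shifts and one such rotation, by any angle with irrational sine, generate a dense subgroup of the special orthogonal group of zero-mean images. Hence, for regular priors and with random shifts and rotations, ERED is consistent for all denoising problems exactly when the prior depends only on the mean and the norm of the image. This collapse is stable up to a factor polynomial in $N$. For stationary strongly log-concave priors with a fixed amount of correlation, the equivariance defect is at least of order $N$, and Gaussian priors attain this order.
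\end{abstract}

\section{Introduction}
A degraded image is commonly restored by minimizing $f+\lambda r$ over $\R^d$, where $f$ measures the fit to the observation and $r=-\log p$ comes from a prior density $p$. Regularization by Denoising~\cite{romano} estimates $\nabla r$ with a denoiser. Its equivariant versions~\cite{terris,ered} transform the image at random before each call to the denoiser.

\textbf{Beyond finite groups}
The method of~\cite{terris} uses finitely many isometries. Renaud, Leclaire and Papadakis~\cite{ered} allow any law $\pi$ on transformations, and relax invariance of the prior to \emph{$\pi$-equivariance}. They prove that averaging over a compact group gives an equivariant regularizer. They also prove that, for a $\pi$-equivariant prior, scores and critical points are consistent as the noise level vanishes. Their example of an infinite set of isometries is the set of subpixel rotations, implemented by raster rotation~\cite{paeth}. After a small loss in a denoising experiment, they suggest that natural images may not be equivariant to these rotations. We ask which priors are.

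\textbf{Earlier work}
The later analyses~\cite{ered2,xu} keep equivariance or invariance of the prior as a hypothesis. For discretized rotations, \cite{fu,tan} prove \emph{upper} bounds on equivariance errors, for smooth images and fine meshes. Fourier shears~\cite{unser} can reach machine precision on windowed band-limited images~\cite{shocher}, so one could expect a negligible error for them. To our knowledge, the group that these rotations generate with the shifts had not been determined, and no lower bound on their equivariance defect was known.

\textbf{Contributions}
We work with grayscale images on a periodic $N\times N$ grid, $N\ge5$ odd, and with Fourier shears.
\textbf{(1)} The shifts and one rotation with irrational sine generate a dense subgroup of $\SO(N^2-1)$ (Proposition~\ref{prop:group}). If all angles in $[-\pi/4,\pi/4]$ are allowed, polynomially many factors give every element exactly (Proposition~\ref{prop:length}).
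\textbf{(2)} For these transformations and regular priors, the conclusions of \cite[Propositions 4--5]{ered} hold precisely for functions of the mean and the norm (Proposition~\ref{prop:exact}). So no weaker hypothesis can extend them to other priors.
\textbf{(3)} Up to polynomial factors, nearly equivariant priors are nearly of this form, and nearly equivariant denoisers do no better than a global change of contrast (Propositions~\ref{prop:stable}--\ref{prop:risk}).
\textbf{(4)} We find the optimal order of the defect for stationary strongly log-concave priors (Proposition~\ref{prop:sharp}).

\section{Background on ERED}
Let $G\sim\pi$ be a random linear map of $\R^d$, and let $p_\sigma$ be the convolution of $p$ with $\mathcal N(0,\sigma^2I)$. With the exact MMSE denoiser, ERED is a stochastic gradient method for $f+\lambda r^\pi_\sigma$, where $\lambda>0$ is fixed. Here
\[
r^\pi_\sigma=-\E[\log p_\sigma\circ G],\qquad\text{and we also set}\qquad r^\pi=\E[r\circ G].
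\]
The prior is \emph{$\pi$-equivariant} if $r^\pi=r$ \cite[Definition 2]{ered}. Let $\mathbf S^*$ be the set of critical points of $f+\lambda r$. Let $\mathbf S$ be the set of limits of critical points of $f+\lambda r^\pi_\sigma$ along sequences $\sigma\downarrow0$.

\begin{assumption}\label{ass:reg}
The density $p$ is positive and $\mathcal C^1$, and $p$ and $\nabla p$ are bounded.
\end{assumption}
This is Assumption 5(a) of~\cite{ered}. For orthogonal $G$ and a $\pi$-equivariant prior satisfying it, Propositions 4--5 of~\cite{ered} state that $\nabla r^\pi_\sigma\to\nabla r$ locally uniformly, and that $\mathbf S\subset\mathbf S^*$ whenever $f$ is $\mathcal C^1$.

\begin{definition}[Defect]
For a law $\pi$ on $\mathrm O(d)$, the equivariance defect of a density $p$ is $\Delta_\pi(p)=\E[\KL(p\,\|\,p\circ G)]$.
\end{definition}
Apply Tonelli's theorem to the nonnegative function $p\log\frac{p}{p\circ g}-p+p\circ g$. Under Assumption~\ref{ass:reg}, this gives
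\begin{equation}\label{eq:defect}
\Delta_\pi(p)=\int p\,(r^\pi-r).
\end{equation}
The defect is thus the mean extra penalty that $r^\pi$ puts on images drawn from $p$. In ergodic theory it is called the Furstenberg entropy.

\section{The group generated by raster rotations}
\noindent{\em Notations}
Throughout, $N=2n+1\ge5$ and $d=N^2$. The letters $c,C$ denote positive absolute constants that may change from line to line. In angles and trigonometric expressions, $\pi$ is the usual number. Matrices carry the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$.

Pixels are pairs $(u,v)\in\cI^2$, where $\cI=\{-n,\dots,n\}$ is identified with $\Z/N\Z$. We write $\one$ for a constant vector of ones and $\delta_j$ for the canonical basis of $\R^N$. Let $\cZ\subset\R^N$ and $W\subset\R^d=\R^N\otimes\R^N$ be the subspaces of zero sum, and let $x_W$ be the projection of $x$ on $W$. The group $\SO(W)$ acts on $\R^d$ by fixing $\one$.

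\subsection{Raster rotations}
For $k\in\cI$, let $e_k(u)=N^{-1/2}e^{2\pi\ii ku/N}$. Define the real antisymmetric matrix $\partial$ by $\partial e_k=\frac{2\pi\ii k}{N}e_k$. The subpixel shift $S_t=e^{t\partial}$ has entries $\Dir(u+t-u')$, where
\begin{equation}\label{eq:dir}
\Dir(t)=\frac{\sin\pi t}{N\sin(\pi t/N)},\qquad |\Dir(t)|\le\min\Big(1,\frac1{2|t|_N}\Big),
\end{equation}
and $|t|_N$ is the distance from $t$ to $N\Z$. Thus $S_1$ is the cyclic shift, $S_N=I$, and $|\partial_{uu'}|\ge\pi/N$ for $u\ne u'$. For $a,b\in\R^N$, put
\[
X_a=\partial\otimes\diag(a),\quad Y_b=\diag(b)\otimes\partial,\quad H(a)=e^{X_a},\quad V(b)=e^{Y_b}.
\]
The map $H(a)$ shifts row $v$ by $a_v$, and $V(b)$ shifts column $u$ by $b_u$. The one-pixel shifts of the image are $T_1=S_1\otimes I$ and $T_2=I\otimes S_1$.

\begin{definition}[Fourier raster rotation~\cite{paeth,unser}]
Let $\zeta\in\cZ$ be the ramp $\zeta_u=u$. For $|\theta|<\pi$, set
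\[
R_\theta=H(\alpha\zeta)\,V(\beta\zeta)\,H(\alpha\zeta),\qquad \alpha=-\tan(\theta/2),\quad\beta=\sin\theta .
\]
We write $\E_\theta$ for the average over $\theta\in[-\pi/4,\pi/4]$, and $\nu$ for the resulting law of $R_\theta$.
\end{definition}
The maps $T_1,T_2,R_\theta$ lie in $\SO(W)$, and $R_\theta^{-1}=R_{-\theta}$. The interpolation and the boundary rule are not specified in~\cite{ered}. We use the periodic Fourier version because it is an isometry, as \cite[Section 3.3]{ered} requires. Linear interpolation is treated in Remark~\ref{rem:linear}.

\subsection{One rotation generates everything}
\begin{proposition}\label{prop:group}
If $\sin\theta$ is irrational, then $T_1$, $T_2$ and $R_\theta$ generate a dense subgroup of $\SO(W)$.
\end{proposition}

\begin{proof}
Let $\Gamma\subset\SO(W)$ be the closure of this subgroup, and write $H=H(\alpha\zeta)$. The integer vectors $c_j=\one-N\delta_j$ span $\cZ$, and $S_1\zeta-\zeta=c_n$. The shift $T_1$ commutes with $H$, and $T_1V(b)T_1^{-1}=V(S_1b)$. Therefore
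\begin{equation}\label{eq:key}
R_\theta^{-1}T_1R_\theta T_1^{-1}=H^{-1}V(\beta c_n)H .
\end{equation}
Conjugation by powers of $T_1$ replaces $c_n$ by any $c_j$. Now $V(Nc_j)=I$, and $\beta\Z$ is dense modulo $N$. Hence $H^{-1}V(b)H\in\Gamma$ for all $b\in\cZ$.

Taking $b=\beta\zeta$ and writing $R_\theta=H^2\cdot H^{-1}V(\beta\zeta)H$, we get $H^2\in\Gamma$. So $\Gamma$ contains $H^{-2}T_2H^2T_2^{-1}=H(2\alpha c_n)$. The number $\alpha$ is irrational, since $\beta=-2\alpha/(1+\alpha^2)$. The same density argument gives $H(\cZ)\subset\Gamma$. In particular $H\in\Gamma$, and so $V(\cZ)\subset\Gamma$.

The Lie algebra of $\Gamma$ thus contains $X_a$ and $Y_b$ for all $a,b\in\cZ$. It equals $\so(W)$ by the following lemma, which we state in a quantitative form for later use.

\begin{lemma}\label{lem:lie}
Start from the matrices $X_a,Y_b$ with $a,b\in\cZ\cap[-1,1]^N$. In one round, add all their conjugates by elements of $H(\cZ)\cup V(\cZ)$, all their brackets, and all their real linear combinations with at most $N^C$ terms and coefficients at most $N^C$ in modulus. After a number of rounds independent of $N$, every $A\in\so(W)$ with $\|A\|\le\pi$ has been obtained.
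\end{lemma}
Lemma~\ref{lem:lie} is proved in Appendix~\ref{app:lie}. As $\SO(W)$ is connected, $\Gamma=\SO(W)$. \qed
\end{proof}

Consequently, a compact subgroup of $\mathrm O(d)$ that contains the shifts and such a rotation can map any image to any other with the same mean and norm. This applies to the groups used for Haar averaging in \cite[Proposition 1]{ered}.

\section{Consequences for priors and denoisers}
We call a density \emph{trivial} if it depends only on the mean and the norm of the image, and \emph{stationary} if it is invariant under $T_1$ and $T_2$. For any density $p$, the Haar average $\bar p=\int_{\SO(W)}p\circ g\,dg$ is trivial.

\begin{assumption}\label{ass:pi}
There is $\omega>0$ such that:
\textbf{(a)} the law $\pi$ is carried by orthogonal maps that fix $\one$, and $\pi\ge\omega\nu$;
\textbf{(b)} either $p$ is stationary, or $\pi$ gives mass at least $\omega$ to each of $T_1,T_2$.
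\end{assumption}
Assumption~\ref{ass:pi} covers rotations by a uniform angle in $(-\pi,\pi)$ with a stationary prior. It also covers mixtures of such rotations with uniform shifts, flips and quarter-turns, with any prior.

\subsection{Exact equivariance and critical points}
\begin{proposition}\label{prop:exact}
Under Assumptions~\ref{ass:reg}--\ref{ass:pi}, the following are equivalent.
\begin{enumerate}
\item[(i)] The prior $p$ is trivial.
\item[(ii)] The prior $p$ is $\pi$-equivariant.
\item[(iii)] $\nabla r^\pi_\sigma\to\nabla r$ locally uniformly as $\sigma\to0$.
\item[(iv)] $\mathbf S\subset\mathbf S^*$ for every $f(x)=\frac t2\|x-y\|^2$ with $t>0$ and $y\in\R^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
A trivial prior is invariant under every orthogonal map fixing $\one$, so (i) implies (ii). Under (ii), relation~\eqref{eq:defect} gives $\Delta_\pi(p)=0$, so $p\circ G=p$ almost surely. The stabilizer of $p$ is then a closed group that contains $T_1$, $T_2$ and $R_\theta$ for almost every $|\theta|\le\pi/4$. Proposition~\ref{prop:group} gives (i).

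Since $p$ and $\nabla p$ are bounded and continuous, $p_\sigma\to p$ and $\nabla p_\sigma\to\nabla p$ locally uniformly. As $p>0$ and $G$ preserves balls centered at $0$,
\begin{equation}\label{eq:limit}
r^\pi_\sigma\to r^\pi\quad\text{and}\quad\nabla r^\pi_\sigma\to\nabla r^\pi\quad\text{locally uniformly}.
\end{equation}
So (ii) implies (iii). Passing to the limit in $\nabla f+\lambda\nabla r^\pi_\sigma=0$ shows that (iii) implies (iv).

Assume (iv), and fix $y$ and $t$. Since $r^\pi_\sigma\ge-\log\|p\|_\infty$, the function $f+\lambda r^\pi_\sigma$ has a minimizer $x_\sigma$, and
\[
\tfrac t2\|x_\sigma-y\|^2\le\lambda\big(r^\pi_\sigma(y)+\log\|p\|_\infty\big).
\]
Let $x^t\in\mathbf S$ be a cluster point of $x_\sigma$ as $\sigma\to0$. It is critical for $f+\lambda r^\pi$ by~\eqref{eq:limit}, and for $f+\lambda r$ by (iv). Hence $\nabla r^\pi(x^t)=\nabla r(x^t)$. As $t\to\infty$ we have $x^t\to y$, so $\nabla r^\pi(y)=\nabla r(y)$. This holds for every $y$, and $r^\pi(0)=r(0)$, which proves (ii). \qed
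\end{proof}

\begin{remark}[Linear interpolation]\label{rem:linear}
Periodic shears with linear interpolation have norm at most $1$, and their determinant has modulus less than $1$ as soon as one shift is fractional. With rotations built from them, \emph{no} prior satisfying Assumption~\ref{ass:reg} is $\pi$-equivariant. Appendix~\ref{app:linear} proves this whenever $\|G\|\le1$ almost surely and $G$ is non-orthogonal with positive probability.
\end{remark}

\subsection{Approximate equivariance}
Density alone would allow a useful prior to have an exponentially small defect. We now exclude this. A \emph{length} is a function $\ell:\mathrm O(d)\to[0,\infty]$ such that $\ell(I)=0$, $\ell(g^{-1})=\ell(g)$, $\ell(gg')\le\ell(g)+\ell(g')$, and $\theta\mapsto\ell(R_\theta)$ is measurable. We set
\[
\varepsilon(\ell)=\ell(T_1)+\ell(T_2)+\E_\theta\,\ell(R_\theta).
\]

\begin{proposition}\label{prop:length}
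Every length satisfies $\ell(g)\le N^C\varepsilon(\ell)$ for all $g\in\SO(W)$. In particular, every element of $\SO(W)$ is a product of at most $N^C$ factors of the form $T_1^{\pm1}$, $T_2^{\pm1}$ or $R_\theta$ with $|\theta|\le\pi/4$.
\end{proposition}
The first claim is proved in Appendix~\ref{app:length}. The second is the case where $\ell$ counts factors. We have not optimized the exponent $C$.

\begin{proposition}\label{prop:stable}
Under Assumption~\ref{ass:pi}, any density $p$ satisfies
\[
\TV(p,\bar p)^2\le N^C\,\Delta_\pi(p)/\omega ,
\]
where $\TV$ is the total variation distance.
\end{proposition}

\begin{proof}
We use the classical comparison between entropy and displacement in $L^2$ (see~\cite{nevo}). The function $\ell(g)=\|\sqrt p\circ g-\sqrt p\|_{L^2}$ is a length, and
\[
\TV(p,p\circ g)^2\le\ell(g)^2\le\KL(p\,\|\,p\circ g).
\]
Assumption~\ref{ass:pi} gives $\varepsilon(\ell)\le3(\Delta_\pi(p)/\omega)^{1/2}$. Apply Proposition~\ref{prop:length} and average over $g\in\SO(W)$. \qed
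\end{proof}

Now let $D:\R^d\to\R^d$ be a continuous denoiser of polynomial growth. Fix $\sigma,\rho>0$ and let $z\sim\mathcal N(0,I)$. The equivariance error of $D$ on noisy images is
\[
\ell_D(g)=\sup_{\|x\|\le\rho}\Big(\E\big\|g^TD(g(x+\sigma z))-D(x+\sigma z)\big\|^2\Big)^{1/2}.
\]
It is a length, because the ball and the law of $z$ are orthogonally invariant.

\begin{proposition}\label{prop:risk}
For every such denoiser and every image with $\|x\|\le\rho$,
\[
\Big(\E\|D(x+\sigma z)-x\|^2\Big)^{1/2}\ge\bigg(\frac{(d-3)\,\sigma^2\|x_W\|^2}{\|x_W\|^2+(d-1)\sigma^2}\bigg)^{1/2}-N^C\varepsilon(\ell_D).
\]
The last term vanishes if $D$ commutes with $T_1$, $T_2$ and one $R_\theta$ with $\sin\theta$ irrational.
\end{proposition}

\begin{proof}
We may assume $x_W\ne0$. Put $y=x+\sigma z$ and $\bar D(y)=\int_{\SO(W)}g^TD(gy)\,dg$. By Proposition~\ref{prop:length} and Minkowski's inequality, $(\E\|D(y)-\bar D(y)\|^2)^{1/2}\le N^C\varepsilon(\ell_D)$.

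We bound the risk of $\bar D$ as for the spherically symmetric estimators of Stein~\cite{stein}. The vector $\bar D(y)$ is fixed by the stabilizer of $y$ in $\SO(W)$, so $\bar D(y)_W$ is a multiple of $y_W$. Let $z'$ be the projection of $z$ on $W\cap x_W^\perp$, a space of dimension $d-2$. Then
\[
\|\bar D(y)-x\|\ge\operatorname{dist}(x_W,\R y_W)=\sigma\|x_W\|\,\|z'\|/\|y_W\| .
\]
The Gaussian Poincar\'e inequality gives $(\E\|z'\|)^2\ge d-3$. By Cauchy--Schwarz,
\[
\E\frac{\|z'\|^2}{\|y_W\|^2}\ge\frac{(\E\|z'\|)^2}{\E\|y_W\|^2}\ge\frac{d-3}{\|x_W\|^2+(d-1)\sigma^2}.
\]
This proves the inequality. The last claim follows from Proposition~\ref{prop:group} and the continuity of $D$. \qed
\end{proof}

For example, take a large image whose pixel values have standard deviation $50/255$, and let $\sigma=20/255$. An exactly equivariant denoiser then gains less than $0.65$\,dB over the noisy input, whatever its architecture or training.

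\subsection{The optimal defect for log-concave priors}
\begin{assumption}\label{ass:convex}
The prior $p$ is stationary, and $r-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$.
\end{assumption}
Assumption~\ref{ass:convex} holds for stationary Gaussian densities, and for total variation plus a quadratic term. If $\Sigma$ is the covariance matrix of $p$, we measure spatial correlation by
\[
\gamma(p)=\mu^2\sum_{(u,v)\ne(0,0)}\Sigma_{(0,0),(u,v)}^2 .
\]

\begin{proposition}\label{prop:sharp}
\textbf{(a)} Under Assumptions~\ref{ass:pi}(a) and~\ref{ass:convex},
\[
\Delta_\pi(p)\ge\omega\Big(c\,N\gamma(p)-\frac CN\Big).
\]
\textbf{(b)} There is an absolute constant $\gamma_0>0$ with the following property. For every odd $N\ge5$ and every $\gamma\in(0,\gamma_0]$, some stationary Gaussian prior, with $\mu=1$, has $\gamma(p)=\gamma$ and $\Delta_\nu(p)\le CN\gamma$.
\end{proposition}

So for $\pi=\nu$ and $C/N^2\le\gamma\le\gamma_0$, the least defect in this class is of order $N\gamma$. The term $C/N$ in (a) is needed. Indeed, the Gaussian prior with covariance $\frac12(I+\one\one^T/d)$ is trivial, yet its $\gamma$ is of order $N^{-2}$.

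\begin{proof}
(a) Strong log-concavity gives $\Sigma\preceq I/\mu$~\cite{bl}. It also gives the transport inequality $\mathcal W_2(q,p)^2\le\frac2\mu\KL(q\|p)$ for every density $q$~\cite{ov}, where $\mathcal W_2$ is the quadratic Wasserstein distance.

Take $q=p\circ g^{-1}$ with $g$ orthogonal. It has covariance $g\Sigma g^T$, and $\KL(q\|p)=\KL(p\|p\circ g)$. Center an optimal coupling of $p$ and $q$, and call it $(x,x')$. Then
\[
\Sigma-g\Sigma g^T=\E[(x-x')x^T]+\E[x'(x-x')^T].
\]
By Cauchy--Schwarz, applied to each coordinate of $x-x'$, both terms have Frobenius norm at most $\mu^{-1/2}\mathcal W_2(q,p)$. With $Q=\mu\Sigma$, we obtain
\[
\KL(p\,\|\,p\circ g)\ge\tfrac18\|gQg^T-Q\|_F^2 .
\]
Part (a) now follows from the next lemma, proved in Appendix~\ref{app:cov}.

\begin{lemma}\label{lem:cov}
Let $0\preceq Q\preceq I$ be a convolution with kernel $\kappa$, and let $\gamma=\sum_{(u,v)\ne(0,0)}\kappa(u,v)^2$. Then $\E_\theta\|R_\theta QR_\theta^T-Q\|_F^2\ge cN\gamma-C/N$.
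\end{lemma}

(b) For $\varphi:\R^2\to\R$, let $\Op(\varphi)$ multiply $e_k\otimes e_m$ by $\varphi(k/N,m/N)$. With $H=H(\alpha\zeta)$, direct summation gives
\begin{equation}\label{eq:shear}
H(e_k\otimes e_m)=\sum_{l\in\cI}\Dir(m+\alpha k-l)\,e_k\otimes e_l .
\end{equation}
Define $\mathsf h(\xi)=(\xi_1,\xi_2+\alpha\xi_1)$ and $\mathsf v(\xi)=(\xi_1+\beta\xi_2,\xi_2)$. Suppose that $\varphi$ is $\Lambda$-Lipschitz, and that $\varphi$ and $\varphi\circ\mathsf h$ are supported in $(-\frac12,\frac12)^2$. Replacing $\varphi$ by its $\Z^2$-periodization then changes neither function on this square. In the Fourier basis, $\Op(\varphi)H-H\Op(\varphi\circ\mathsf h)$ has at most $N^3$ nonzero entries. By \eqref{eq:dir} and~\eqref{eq:shear}, each has modulus at most $|\Dir(s)|\,\Lambda|s|_N/N\le\Lambda/(2N)$, where $s=m+\alpha k-l$. Hence
\begin{equation}\label{eq:egorov}
\|\Op(\varphi)H-H\Op(\varphi\circ\mathsf h)\|_F\le\tfrac12\Lambda\sqrt N .
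\end{equation}
The same holds for $V(\beta\zeta)$ and $\mathsf v$.

Choose $\varphi(\xi)=\max(0,1-4\|\xi\|)$ and $|\theta|\le\pi/4$. The map $\mathsf{hvh}$ is a rotation of the plane, so $\varphi\circ\mathsf{hvh}=\varphi$ and $\varphi\circ\mathsf{hv}=\varphi\circ\mathsf h^{-1}$. Since $\|\mathsf h^{\pm1}\|\le3/2$, the functions $\varphi$ and $\varphi\circ\mathsf h^{\pm1}$ are $6$-Lipschitz and supported in the disc of radius $3/8$. Three applications of~\eqref{eq:egorov} give $\|\Op(\varphi)R_\theta-R_\theta\Op(\varphi)\|_F\le9\sqrt N$.

For $0\le t\le1$, let $p^{(t)}$ be the centered Gaussian with precision $I+t\Op(\varphi)$. For centered Gaussians with precisions $P,P'\succeq I$, the two Kullback--Leibler divergences sum to $\frac12\operatorname{tr}[(P'-P)(P^{-1}-P'^{-1})]\le\frac12\|P-P'\|_F^2$. Therefore
\begin{equation}\label{eq:upper}
\Delta_\nu(p^{(t)})\le41\,t^2N .
\end{equation}
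By Parseval's identity, $\gamma(p^{(t)})$ is the variance of $1/(1+t\varphi)$ over the $N^2$ frequencies. A proportion at least $c$ of them have $\varphi\ge1/2$, and a proportion at least $c$ have $\varphi=0$. So $\gamma(p^{(t)})\ge\gamma_0t^2$ for an absolute $\gamma_0>0$. As $\gamma(p^{(t)})$ is continuous in $t$ and vanishes at $0$, part (b) follows. \qed
\end{proof}

\begin{remark}
The factor $N^C$ in Proposition~\ref{prop:stable} cannot be replaced by $o(N)$. Take $p=p^{(1/N)}$ with $N$ large, so that $\Delta_\nu(p)\le41/N$ by~\eqref{eq:upper}. Choose $g\in\SO(W)$ that exchanges $cN^2$ real eigenvectors of $\Op(\varphi)$ having $\varphi\ge1/2$ with as many having $\varphi=0$. The precisions of $p$ and $p\circ g$ have spectra in $[1,2]$ and are at Frobenius distance at least $c$. For such Gaussians, $\TV$ is comparable to the minimum of $1$ and this distance~\cite{dmr}. Thus $2\TV(p,\bar p)\ge\TV(p,p\circ g)\ge c$.
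\end{remark}

\section{Conclusion}
On odd periodic grids, adding Fourier raster rotations to the cyclic shifts leaves only trivial equivariant priors. Among regular priors, these are the only ones for which ERED is consistent for every denoising problem. For correlated, stationary, strongly log-concave priors, the best possible defect grows like the perimeter of the image. It therefore diverges with the image size, although it can vanish per pixel. This is compatible with subpixel rotations being useful in practice, but their analysis has to carry an error term. Our results do not affect the convergence of ERED to critical points of its own objective, and they do not cover other discretizations of rotations. The best exponent in Proposition~\ref{prop:stable} remains open.

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:lie}}\label{app:lie}
We isolate root vectors with a torus, a method familiar from quantum control~\cite{altafini}. Call a complex matrix \emph{reached} if its real and imaginary parts are obtained after a bounded number of rounds. For complex vectors, put $f\wedge g=fg^T-gf^T$. Then
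\begin{equation}\label{eq:bracket}
\begin{split}
[f\wedge g,\,g'\wedge h]={}&(g^Tg')\,f\wedge h+(f^Th)\,g\wedge g'\\
&-(f^Tg')\,g\wedge h-(g^Th)\,f\wedge g' .
\end{split}
\end{equation}
Let $f_{k,v}=e_k\otimes\delta_v$. The product $f_{k,v}^Tf_{l,v'}$ is $1$ if $(l,v')=(-k,v)$, and $0$ otherwise.

\paragraph{Isolating rank-two matrices.}
For $m\not\equiv0\pmod N$, the vector $b=\sqrt N e_m$ has real and imaginary parts in $\cZ\cap[-1,1]^N$, and
\[
Y_b=\sum_{k+l\equiv m}\ \sum_{v<v'}\partial_{vv'}\,f_{k,v}\wedge f_{l,v'} .
\]
Conjugation by $H(a)$ multiplies the term of index $(k,v,l,v')$ by $e^{2\pi\ii(ka_v+la_{v'})/N}$. This is a character of the compact torus $H(\cZ)$. Two terms have the same character only if their vectors $k\delta_v+l\delta_{v'}$ differ by a constant vector. The difference has at most $4<N$ nonzero entries, so it must then vanish. Hence a term with $k,l\ne0$ shares its character with no other term.

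Averaging $H(a)Y_bH(a)^{-1}$ against the conjugate character isolates this term. By Carath\'eodory's theorem, the average is a convex combination of at most $N^4+1$ values of the integrand. Since $|\partial_{vv'}|\ge\pi/N$, we have reached
\begin{equation}\label{eq:roots}
f_{k,v}\wedge f_{l,v'}\qquad\text{for }k\ne0,\ l\ne0,\ k+l\ne0,\ v\ne v' .
\end{equation}

\paragraph{Images with zero row sums.}
Let $f=f_{k,v}$ and $h=f_{l,v'}$, with $k,l\ne0$ and $f^Th=0$. Choose $v''\notin\{v,v'\}$ and $m\in\cI\setminus\{0,-k,l\}$, and put $g=f_{m,v''}$. Both $f\wedge g$ and $\bar g\wedge h$ are of the form~\eqref{eq:roots}. By~\eqref{eq:bracket} their bracket is $f\wedge h$, which is thus reached.

Next, for $g$ as above,
\[
[f\wedge g,\bar g\wedge\bar f]+[f\wedge\bar g,g\wedge\bar f]=2\,f\wedge\bar f .
\]
So all the matrices $f_{k,v}\wedge f_{l,v'}$ with $k,l\ne0$ are reached. They contain an orthogonal basis of the complexification of $\so(\cZ\otimes\R^N)$, with elements of Frobenius norm $\sqrt2$. Linear combinations therefore give all elements of this algebra of norm at most $\pi$. Exchanging rows and columns gives the same for $\so(\R^N\otimes\cZ)$.

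\paragraph{All zero-mean images.}
The space $W$ is the orthogonal sum of $\cZ\otimes\one$, $\cZ\otimes\cZ$ and $\one\otimes\cZ$. For real unit vectors $f,g,h$ in these three spaces respectively, $f\wedge h=[f\wedge g,g\wedge h]$ is reached. This completes an orthogonal basis of $\so(W)$, and one more round concludes. \qed

\subsection{Proof of Proposition~\ref{prop:length}}\label{app:length}
Write $\varepsilon=\varepsilon(\ell)$, which we may assume finite. We first approximate every group element by product formulas, as in universality proofs for quantum gates~\cite{lloyd}. We then remove the error by an argument of Steinhaus type.

\paragraph{Step 1: approximation.}
Call $A\in\so(W)$ \emph{$C$-cheap} if $\|A\|\le N^C$ and, for all $|t|\le1$ and $0<\eta\le1$, some $g\in\SO(W)$ satisfies
\[
\|g-e^{tA}\|\le\eta,\qquad\ell(g)\le(N/\eta)^C\varepsilon .
\]
We say \emph{cheap} when $C$ is absolute.

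Let $L=\frac{d}{d\theta}R_\theta|_{\theta=0}=Y_\zeta-X_\zeta$. For $|\theta|\le\pi/4$ and $j\le3$, the $j$th derivative of $R_\theta$ has norm $O(N^j)$. Hence $\|R_\theta-e^{\theta L}\|\le CN^2\theta^2$. For $0<h\le\pi/8$, averaging over $[h,2h]$ yields an angle $\theta$ in this interval with $\ell(R_\theta)\le2\varepsilon/h$. Let $m$ be $t/\theta$ rounded toward zero. Then $R_\theta^m$ is within $CN^2h$ of $e^{tL}$, and its length is at most $2\varepsilon/h^2$. Taking $h=c\eta/N^2$ shows that $L$ is cheap.

For antisymmetric matrices, the standard product formulas read
\begin{align*}
\big\|e^{A_1+\dots+A_q}-(e^{A_1/m}\cdots e^{A_q/m})^m\big\|&\le\frac Cm\Big(\sum_i\|A_i\|\Big)^2,\\
\big\|e^{[A,B]}-(e^{A/m}e^{B/m}e^{-A/m}e^{-B/m})^{m^2}\big\|&\le\frac Cm(\|A\|+\|B\|)^3,
\end{align*}
for $m$ larger than the sum of the norms involved. In a product of orthogonal matrices, both errors and lengths are subadditive. Take $m$ polynomial in $N/\eta$, and approximate each factor to within $\eta/2$ divided by the number of factors. This shows that brackets of $C$-cheap matrices, and the linear combinations allowed in Lemma~\ref{lem:lie}, are $C'$-cheap with $C'$ depending only on $C$. Conjugation by a shift, or by the exponential of a cheap matrix, also preserves cheapness.

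Now $T_1LT_1^{-1}-L=Y_{c_n}$ and $T_2LT_2^{-1}-L=-X_{c_n}$. Every $b\in\cZ$ equals $-N^{-1}\sum_jb_jc_j$. So $X_a$ and $Y_b$ are cheap for $a,b\in\cZ\cap[-N^2,N^2]^N$. Their exponentials cover $H(\cZ)$ and $V(\cZ)$, because $S_N=I$. Lemma~\ref{lem:lie} uses a bounded number of rounds, so every $A\in\so(W)$ with $\|A\|\le\pi$ is cheap. Every $g\in\SO(W)$ is the exponential of such an $A$. Thus for all $g\in\SO(W)$ and $0<\eta\le1$, there is $\tilde g\in\SO(W)$ with
\begin{equation}\label{eq:approx}
\|\tilde g-g\|\le\eta,\qquad\ell(\tilde g)\le(N/\eta)^C\varepsilon .
\end{equation}

\paragraph{Step 2: a well-conditioned chart.}
Let $M=\dim\so(W)\le N^4$. The adjoint representation of $\SO(W)$ is irreducible, so Schur's lemma gives
\[
A=\frac{M}{\|L\|_F^2}\int_{\SO(W)}\langle A,gLg^T\rangle_F\;gLg^T\,dg\qquad(A\in\so(W)).
\]
In particular the conjugates of $L$ span $\so(W)$. Choose $g_1,\dots,g_M$ that maximize the modulus of the determinant of the family $(g_iLg_i^T)_i$. By Cramer's rule, each conjugate of $L$ has coordinates in $[-1,1]$ in this basis. Since $\|L\|_F\ge1$, the coordinates of any $A$ are at most $M\|A\|_F$ in modulus. Apply~\eqref{eq:approx} with $\eta=N^{-C}$ small enough. We obtain $\tilde g_1,\dots,\tilde g_M$ such that
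\[
\ell(\tilde g_i)\le N^C\varepsilon,\qquad\Big\|\sum_it_i\,\tilde g_iL\tilde g_i^T\Big\|_F\ge\frac{\|t\|_\infty}{2M}\quad(t\in\R^M).
\]
Define $\Phi(t)=\prod_{i=1}^M\tilde g_iR_{t_i}\tilde g_i^T$. Then $\Phi(0)=I$ and $\|d\Phi(0)^{-1}\|\le N^C$, and the derivatives of $\Phi$ of order at most three are bounded by $N^C$ on $[-\pi/4,\pi/4]^M$. Apply the quantitative inverse function theorem to $\log\circ\,\Phi$. It gives a local inverse $\Phi^{-1}$ on a ball of radius $N^{-C}$ around $I$, whose first two derivatives are bounded by $N^C$.

\paragraph{Step 3: exact factorization.}
For a small enough $h=N^{-C}\le\pi/8$, the map
\[
\Psi_A(t)=\Phi^{-1}(e^A\Phi(t))
\]
is defined for $\|A\|\le h$ and $t\in[-h,h]^M$, and $\Psi_0(t)=t$. Its first two derivatives in $(A,t)$ are bounded by $N^C$. Hence there is $h'=N^{-C'}$ such that, whenever $\|A\|\le h'$,
\[
\|\Psi_A(t)-t\|_\infty\le h/M,\qquad\|d\Psi_A(t)-I\|\le1/(2M).
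\]
Then $\Psi_A$ is injective on the cube, and its Jacobian is at least $(1-\frac1{2M})^M\ge\frac12$.

Let $t$ be uniform on the cube, and put $t'=\Psi_A(t)$. The density of $t'$ is at most $2(2h)^{-M}$, and it is supported in the cube of half-side $h(1+1/M)$. So every $t_i$ and every $t_i'$ lies in $[-\pi/4,\pi/4]$ and has density at most $3/h$. Since $e^A=\Phi(t')\Phi(t)^{-1}$ for every $t$,
\[
\ell(e^A)\le\sum_{i=1}^M\Big(4\ell(\tilde g_i)+\E\,\ell(R_{t_i})+\E\,\ell(R_{t_i'})\Big)\le N^C\varepsilon .
\]
Finally, each $g\in\SO(W)$ equals $(e^A)^m$ with $m=\lceil\pi/h'\rceil$ and $\|A\|\le h'$. \qed

\subsection{Proof of Lemma~\ref{lem:cov}}\label{app:cov}
Subtracting a multiple of $I$ from $Q$ changes neither side, so we subtract $\kappa(0,0)I$. Now $\kappa(0,0)=0$, and the eigenvalues $q(k,m)$ of $Q$ on $e_k\otimes e_m$ satisfy $|q|\le1$ and $\sum q^2=N^2\gamma$. The function $\ell(g)=\|gQg^T-Q\|_F$ is a length that vanishes on shifts.

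Let $H=H(\alpha\zeta)$ and $Q'=HQH^T$. The matrix $Q'$ commutes with $T_1$, so its $N\times N$ block between image columns $u$ and $u'$ has the form $B_{u-u'}$. Put
\[
w_l=\sum_{u\ne0}\|e_l^*B_u\|^2\qquad(l\in\cI).
\]
This quantity depends on $\theta$. It measures the coupling between distinct columns at vertical frequency $l$.

\paragraph{Step 1: shifting two columns.}
For $j\ne0$, let $U=V(\beta(c_j-c_0))$. It shifts column $0$ by $\beta N$, shifts column $j$ by $-\beta N$, and fixes the others. By~\eqref{eq:key} and its conjugates by shifts,
\[
\|UQ'U^T-Q'\|_F=\ell(H^{-1}UH)\le4\ell(R_\theta).
\]
For $u'\notin\{0,j\}$, the block $(0,u')$ of $UQ'U^T-Q'$ is $(S_{\beta N}-I)B_{-u'}$. Using both $j=1$ and $j=2$, we get $\sum_{u\ne0}\|(S_{\beta N}-I)B_u\|_F^2\le32\,\ell(R_\theta)^2$. Since $S_{\beta N}e_l=e^{2\pi\ii\beta l}e_l$, this reads
\begin{equation}\label{eq:step1}
\sum_l\sin^2(\pi\beta l)\,w_l\le8\,\ell(R_\theta)^2 .
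\end{equation}

\paragraph{Step 2: the total coupling is large.}
For an integer $s$, let $\kappa_s=\kappa(\cdot,s\bmod N)$. Between rows $v,v'\in\cI$, the matrix $Q'$ is the convolution with $S_{\alpha s}\kappa_s$, where $s=v-v'$. Therefore
\[
\sum_lw_l=\sum_{v,v'\in\cI}F_{v-v'}\big(\alpha(v-v')\big),\qquad F_s(t)=\|\kappa_s\|^2-(S_t\kappa_s)(0)^2\ge0 .
\]
We have $F_0(0)=\|\kappa_0\|^2$. The unit vectors $S_{-t}\delta_0$ and $S_{-t\mp1/2}\delta_0$ have inner product $\Dir(1/2)\in(0,2/3]$, so their Gram matrix has norm at most $5/3$. Hence
\[
F_s(t)+F_s(t\pm\tfrac12)\ge\tfrac13\|\kappa_s\|^2 .
\]
The variable $\alpha$ has density $4/(\pi(1+\alpha^2))\ge1$ on $[-0.4,0.4]$. For $s\ne0$, pair each $\alpha\in[-0.4,-0.1]$ with $\alpha+1/(2|s|)$ and integrate. This gives $2\,\E_\theta F_s(\alpha s)\ge\|\kappa_s\|^2/10$. Summing over $v,v'$,
\begin{equation}\label{eq:step2}
\E_\theta\sum_lw_l\ge N\gamma/20 .
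\end{equation}

\paragraph{Step 3: resonant frequencies carry little of it.}
Fix $\tau\in(0,1)$, and call $l$ \emph{resonant} if $|\sin\pi\beta l|\le\tau$. Let $\Pi_l=I\otimes e_le_l^*$. By~\eqref{eq:shear},
\begin{equation}\label{eq:wl}
w_l\le\frac1N\|\Pi_lHQ\|_F^2=\frac1N\sum_{k,m}q(k,m)^2\Dir(m+\alpha k-l)^2 .
\end{equation}
Put $b(k,m)=\E_\theta\sum_{l\text{ resonant}}\Dir(m+\alpha k-l)^2$, which is at most $1$. We claim that
\begin{equation}\label{eq:bad}
b(k,m)\le C\Big(\sqrt\tau+\frac1{1+|k|+|m|}\Big).
\end{equation}

Let $K=\max(1,|k|)$, and cut $[-\pi/4,\pi/4]$ into $K$ equal intervals $J$. On each of them $\alpha k$ varies by at most $1$. So~\eqref{eq:dir} gives $\sum_l\sup_{\theta\in J}\Dir(m+\alpha k-l)^2\le C$. Resonance forces $\beta l$ to be within $\tau/2$ of an integer, and $d\beta/d\theta\in[1/\sqrt2,1]$. Thus a given $l\ne0$ is resonant on a proportion at most $C\tau(1+K/|l|)$ of $J$. The indices with $|l|>\sqrt\tau K$ therefore contribute at most $C\sqrt\tau$ to $b(k,m)$.

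At most $2\sqrt\tau K+1$ indices remain, and each satisfies $\E_\theta\Dir(m+\alpha k-l)^2\le C/K$. This is clear if $k=0$. Otherwise $\alpha k$ has density at most $C/K$ on an interval shorter than $N$, and $\int_0^N\Dir^2=1$. These indices thus contribute at most $C(\sqrt\tau+1/K)$, which proves~\eqref{eq:bad} when $|m|<4K$. When $|m|\ge4K$, they satisfy $|m+\alpha k-l|_N\ge|m|/2$, so they contribute at most $3K/m^2\le1/|m|$. This proves~\eqref{eq:bad} in all cases.

Choose $\tau$ to be a small absolute constant. Then $b(k,m)\le1/40$ for all but $C$ pairs $(k,m)$. Since $|q|\le1$ and $\sum q^2=N^2\gamma$, relation~\eqref{eq:wl} gives
\[
\E_\theta\sum_{l\text{ resonant}}w_l\le\frac{N\gamma}{40}+\frac CN .
\]
Together with \eqref{eq:step1} and~\eqref{eq:step2}, this yields $8\,\E_\theta\,\ell(R_\theta)^2\ge\tau^2(N\gamma/40-C/N)$. \qed

\subsection{Proof of Remark~\ref{rem:linear}}\label{app:linear}
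Let $\mathcal S$ be the semigroup generated by the support of $\pi$, and let $U=\bigcap_{g\in\mathcal S}\ker(I-g^Tg)$. Since $\|g\|\le1$ on $\mathcal S$, this is the space of vectors whose norm is preserved by all of $\mathcal S$. Every $g\in\mathcal S$ maps $U$ isometrically onto itself. Then so does $g^T$, and hence $g$ preserves $U^\perp$. By hypothesis $U^\perp\ne\{0\}$.

Let $G_1,G_2,\dots$ be independent with law $\pi$. For a unit vector $x\in U^\perp$, the sequence $\E\|G_m\cdots G_1x\|^2$ is nonincreasing and eventually less than $1$. By compactness, one $m$ works for all such $x$, with a uniform bound below $1$. Iterating, $G_m\cdots G_1x\to0$ in $L^2$ for every $x\in U^\perp$, while staying bounded.

If $p$ were $\pi$-equivariant, we would get $r(x)=\E\,r(G_m\cdots G_1x)\to r(0)$. So $p$ would be a positive constant on $U^\perp$. This is impossible, because a Lipschitz integrable function tends to zero at infinity. \qed

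\end{document}
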